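# Asymptotic Theory for the Local Minima of the Smoothed Least Median of Squares Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine the local minima of the smoothed least median of squares (LMS) criterion whose value is at most twice its infimum. The data are i.i.d., the $k$ regressors are bounded and satisfy an anti-concentration condition, and the errors are independent of the regressors with a smooth, symmetric, strictly unimodal density. The kernel is smooth with compact support and the bandwidth is $b\asymp n^{-\alpha}$. For $\alpha<1/3$ there is asymptotically one such minimum. For $1/3<\alpha<1$ their number is asymptotic in probability to an explicit multiple of $(nb^3)^{-k/2}$, and they form a Gaussian cloud of width $h\asymp(nb)^{-1/2}$ around the true coefficient. In this range a typical local minimum is less accurate than the LMS estimator. For $k\ge2$ their average is more accurate: it is asymptotically normal at the rate $n^{-(1+\alpha)/4}$, and its breakdown point is at least that of LMS. To first order the average is a smoothed LMS estimator with a bandwidth of order $h$ and a kernel that does not depend on the kernel actually used.

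## 1 Introduction

High breakdown point regression estimators usually minimize non-convex criteria, and the local minima of these criteria are regarded as an obstacle to computation. Here we treat the local minima as statistics. We ask how many there are, where they lie, and how well their average estimates the regression coefficient.

The least median of squares (LMS) estimator of Rousseeuw (1984) converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). Zinde-Walsh (2002) smoothed its criterion with a kernel $\psi$ and a bandwidth $b=n^{-\alpha}$. For $0<\alpha<1/2$ she stated a Gaussian limit, at the rate $(nb)^{-1/2}$, for a solution of the first order conditions. This rate deteriorates as $b$ decreases, which suggests that a bandwidth below $n^{-1/3}$ is of no use. She also noted that computation would have to cope with many local extrema, but did not study them.

We show that below this threshold the information moves from a single minimum to the configuration of all of them. We work with i.i.d. data under Assumptions 1–3 below, and retain the local minima whose value is at most twice the infimum. For $1/3<\alpha<1$ their empirical distribution, computed from one sample, approaches exactly the Gaussian law in Zinde-Walsh's theorem. With $k\ge 2$ regressors their average is asymptotically normal at the rate $n^{-(1+\alpha)/4}$. This rate is faster than $n^{-1/3}$ and *improves* as the bandwidth decreases. The spread of the local minima supplies a standard error, so the error density need not be estimated.

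Earlier work on these questions is mainly concerned with counting. For the unsmoothed LMS criterion, Steele and Steiger (1986) studied the number of local minima in simple regression. Krivulin (1992) showed that for data in general position the number is $\binom{k+[(n-1)/2]}{k}$.

The closest probabilistic results concern the number of modes of a kernel density estimate, studied principally through its expectation. See Mammen, Marron and Fisher (1992), Mammen (1995), Konakov and Mammen (1997), and Geshkovski, Rigollet and Sun (2024). Our formula for the count is the analogue of theirs for an implicitly defined regression criterion, and we prove it in probability. We know of no earlier limit distribution for the average position of the local optima.

Root-$n$ estimators with a high breakdown point already exist, including one based on integration instead of optimization (Jun, Pinkse and Wan, 2011). Our purpose is to describe the local minima, and we claim no gain in efficiency over those estimators.

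As in the work on modes, the proofs combine a Kac–Rice counting integral with a local limit theorem. The new difficulty is dependence. One observation affects the derivatives of the criterion along a whole slab of parameter values, so correlations decay only like the reciprocal of the distance. We show that for $k\ge2$ this makes the linear part of the counting integral dominant. The idea is that of the reduction principle for strongly dependent Gaussian processes (Taqqu, 1975; Dobrushin and Major, 1979). Here the field is not Gaussian and is evaluated on a random surface, so we prove the reduction directly.

Section 2 describes the number and the distribution of the local minima, Section 3 treats their average, and Section 4 concludes. Appendix A collects properties of the criterion and its derivatives. Appendix B proves the asymptotic results, and Appendix C deals with the breakdown point.

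## 2 The local minima of the smoothed criterion.

Consider the model
$$y_i=X_i^\top\beta_0+u_i,\qquad X_i\in R^k,\quad i=1,\dots,n,$$
with residuals $r_i=y_i-X_i^\top\beta$.

**Assumption 1.** *The pairs $(X_i,u_i)$ are i.i.d. and $u_i$ is independent of $X_i$. The density $f$ of $u_i$ is bounded and symmetric. On $(0,\infty)$ it is twice continuously differentiable with $f'<0$.*

**Assumption 2.** *The vector $X$ is bounded. For some constant $C$,*
$$\Pr(|X^\top v-s|\le x)\le Cx\quad\text{for all } |v|=1,\ |s|\le 1/C,\ x>0 .$$

Assumption 2 holds if $X$ is bounded with a bounded density, and if $X\equiv1$. It also holds if $X$ consists of an intercept and a bounded vector with a bounded density, since then $X^\top v$ either stays away from zero or has a uniformly bounded density. It implies that $Q=E(XX^\top)$ is nonsingular.

**Assumption 3.** *The kernel $\psi$ is a symmetric, infinitely differentiable probability density with support in $[-1,1]$. The bandwidth satisfies $b\asymp n^{-\alpha}$ with $0<\alpha<1$.*

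Let $\Psi$ be the distribution function of $\psi$, and put
$$F(\beta,a)=\sum_{i=1}^n\left[\Psi\Big(\frac{a-r_i}{b}\Big)+\Psi\Big(\frac{a+r_i}{b}\Big)-1\right]-\frac n2 .$$
The function in equation (6) of Zinde-Walsh (2002) equals $-2bF$. The smoothed LMS criterion $a(\beta)$ is the root of $F(\beta,a)=0$; if there are several roots we take the largest. Each summand is $0$ for $0\le a\le|r_i|-b$ and $1$ for $a\ge|r_i|+b$. Hence the $q$th smallest absolute residual, $q=[n/2]+1$, satisfies
$$\big|a(\beta)-|r|_{(q)}\big|\le b. \tag{1}$$

Define
$$\mathcal M_n=\{\beta:\ \beta\text{ is a local minimizer of }a(\cdot),\ \ a(\beta)\le2\inf a\},\qquad N_n=\#\mathcal M_n .$$
The restriction on $a(\beta)$ excludes remote minima created by outliers. Any fixed factor greater than one could replace $2$.

Let $a_0$ be the 75th percentile of $u$. Write $\nu_0=\int\psi^2$, $\nu_1=\int(\psi')^2$ and
$$h^2=\frac{f(a_0)\,\nu_0}{2f'(a_0)^2\,nb}. \tag{2}$$
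Let $W$ be a centered Gaussian symmetric matrix with $E(W_{ij}W_{rs})=E(X^{(i)}X^{(j)}X^{(r)}X^{(s)})$, where superscripts denote components. For a symmetric matrix let $\det_+$ equal the determinant if the matrix is positive definite, and zero otherwise. Put
$$C_*=\Big(\frac{\nu_1}{\nu_0}\Big)^{k/2}\frac{E\det_+W}{\det Q}.$$
This constant is positive, because the support of $W$ is the linear span of the matrices $XX^\top$, which contains $Q$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\alpha<1/3$, then $\Pr(N_n=1)\to1$.*

*(b) If $1/3<\alpha<1$, then $(b/h)^kN_n\to_p C_*$. Moreover, for every continuous function $g$ of polynomial growth,*
$$\frac1{N_n}\sum_{\beta\in\mathcal M_n}g\Big(\frac{\beta-\beta_0}{h}\Big)\to_p\int g\,dN(0,Q^{-1}).$$

Proof. See Appendix B.

Note that $h/b\asymp(nb^3)^{-1/2}$, and that $h^2Q^{-1}$ is the asymptotic covariance in Theorem 2 of Zinde-Walsh (2002). When $\alpha>1/3$ the random part of the Hessian dominates its mean, so the Taylor expansion used there is not available. The first order conditions then have many solutions, and one has to say which is meant. Theorem 1(b) shows that her limit law holds for a point drawn uniformly from $\mathcal M_n$, for all $1/3<\alpha<1$.

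## 3 Asymptotics for the average of the local minima.

Define
$$\bar\beta=\frac1{N_n}\sum_{\beta\in\mathcal M_n}\beta .$$
If $\mathcal M_n$ is empty or infinite, let $\bar\beta$ be any point with $a(\beta)\le2\inf a$. Such points exist because $\inf a\ge b/(4\max\psi)>0$.

Let $\phi$ be the standard normal density, and put
$$K(s)=s^2\phi(s),\qquad \sigma(x)=(x^\top Q^{-1}x)^{1/2},\qquad \Omega=Q^{-1}E\Big(\frac{XX^\top}{\sigma(X)}\Big)Q^{-1}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $1/3<\alpha<1$. If $k\ge2$, then*
$$\bar\beta-\beta_0=\frac{Q^{-1}}{2n|f'(a_0)|}\sum_{i=1}^n\frac{\operatorname{sgn}(u_i)X_i}{h\,\sigma(X_i)}K\Big(\frac{|u_i|-a_0}{h\,\sigma(X_i)}\Big)+o_p\big((nh)^{-1/2}\big) \tag{3}$$
*and*
$$(nh)^{1/2}(\bar\beta-\beta_0)\Rightarrow N\Big(0,\ \frac{3}{8\sqrt\pi}\,\frac{f(a_0)}{2f'(a_0)^2}\,\Omega\Big).$$
*If $k=1$, then $\bar\beta-\beta_0=O_p(n^{\gamma}(nh)^{-1/2})$ for every $\gamma>0$.*

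Proof. See Appendix B.

If $K$ is replaced by $\psi$ and $h\sigma(X_i)$ by $b$, the sum in (3) becomes the linear term of the ordinary smoothed LMS estimator. Averaging the local minima therefore amounts to smoothing again, with the width of the cloud as the bandwidth. A smaller $b$ gives a wider cloud and a more accurate average: $(nh)^{-1/2}\asymp n^{-(1+\alpha)/4}$.

The kernel $\psi$ enters (3) only through $h$. Two smoothing schemes with the same $\nu_0/b$ thus give asymptotically equivalent averages, even if their kernels are orthogonal. This is the reverse of what happens for $\alpha<1/3$, where orthogonal kernels give asymptotically independent estimators (Zinde-Walsh, 2002, Theorem 3).

Let $\hat Q$ and $\hat\Omega$ be the sample analogues of $Q$ and $\Omega$, which involve only the regressors. Put
$$\hat h^2=\frac1{kN_n}\sum_{\beta\in\mathcal M_n}(\beta-\bar\beta)^\top\hat Q(\beta-\bar\beta).$$

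**Corollary.** *Under the conditions of Theorem 2 with $k\ge2$,*
$$\Big(\frac{3\,b\,\hat h}{8\sqrt\pi\,\nu_0}\hat\Omega\Big)^{-1/2}(\bar\beta-\beta_0)\Rightarrow N(0,I_k).$$

Proof. Theorem 1(b) with linear and quadratic $g$ gives $\hat h/h\to_p1$. Also $\hat\Omega\to_p\Omega$, and by (2) we have $f(a_0)/(2f'(a_0)^2nh)=bh/\nu_0$. ∎

Appendix C shows that for $k\ge2$ the breakdown point of $\bar\beta$ is at least that of the LMS estimator.

## 4 Conclusions

Under Assumptions 1–3 the bandwidth $n^{-1/3}$ separates two regimes. For $\alpha<1/3$ the set $\mathcal M_n$ reduces to the smoothed LMS estimator, whose rate is $n^{-(1-\alpha)/2}$. For $1/3<\alpha<1$ it is a Gaussian cloud, and for $k\ge2$ its average has the rate $n^{-(1+\alpha)/4}$. The same estimator $\bar\beta$ thus improves on the cube root rate on both sides of the threshold.

We have not treated the boundary case $\alpha=1/3$, the limit distribution for $k=1$, or dependent data. The results also concern the full set $\mathcal M_n$. Local searches from random starting points weight the minima by their basins of attraction, and would need a separate analysis.

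## Appendix A. The function $F$ and its derivatives.

All the statements are equivariant under linear changes of the regressors, so we take $Q=I_k$. We write $F$ and $a(\cdot)$ as functions of $t=\beta-\beta_0$, and put
$$\tau=\frac th,\quad \ell=\log n,\quad m=2f(a_0)nb,\quad \kappa=-\frac{f'(a_0)}{f(a_0)},\quad L=\frac hb,\quad \Delta=\ell^3(n^{-1/2}+h^2+b^2).$$
Then $\kappa h\sqrt m=\sqrt{\nu_0}$ and $nh^2b\asymp1$.

The letters $c,C$ denote positive constants that may change from line to line. We write $O^*(x)$ for $O(\ell^Cx)$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Bounds are uniform over the stated ranges and hold for large $n$. If $\alpha>1/3$, then $h$, $1/L$ and $\Delta/h$ are all $O(n^{-c})$.

Let $R_i=|u_i|$, $Z_i=\operatorname{sgn}(u_i)X_i$ and $\bar Z_i=(Z_i^\top,1)^\top$. The variable $R$ has density $2f$ and is independent of $Z$. The vector $Z$ is symmetric, satisfies Assumption 2, and $E(\bar Z\bar Z^\top)=I_{k+1}$. For $p=(t,a)$ in
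$$U=\{|t|\le2h\ell,\ |a-a_0|\le\Delta\}$$
we have
$$F(p)=\sum_i\Psi(w_i(p))-\frac n2,\qquad w_i(p)=\frac{\bar Z_i^\top p-R_i}{b}.$$

Write $\bar F=EF$ and $F^\circ=F-\bar F$. The function $\bar F$ is even in $t$. On $U$, Taylor expansion gives
$$\begin{aligned}&\bar F(0,a_0)=O(nb^2),\qquad \partial_a\bar F=2nf(a_0)(1+O(\Delta)),\\ &\bar F(t,a)-\bar F(0,a)=n|t|^2\{f'(a_0)+O(|t|+\Delta+b)\}.\end{aligned}\tag{A1}$$

**Lemma A.** *There are a constant $T_0$ and an event $\mathcal E_n$, whose complement has negligible probability, on which the following hold.*

*(a) The set $\{a(t)\le2\inf a\}$ contains $\{|t|\le2h\ell\}$ and is contained in $\{|t|<T_0\}$. The function $a(t)$ is smooth for $|t|\le T_0$, and $\sqrt m\,|\nabla a(t)|\ge1$ for $h\ell/2\le|t|\le T_0$.*

*(b) For $|t|\le2h\ell$ we have $|a(t)-a_0|\le\Delta/2$. On $U$ we have $b\,\partial_aF/m=1+o(1)$, and $b^j\nabla^jF=O(m)$ for each $j\ge1$.*

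*(c) If $\alpha>1/3$, then for $|\tau|\le\ell$,*
$$\tilde a(\tau):=\frac{a(h\tau)-a(0)}{\kappa h^2}=\frac{|\tau|^2}2+O(n^{-c}), \tag{A2}$$
$$a(t)-a(-t)=-\frac{F(t,a_0)-F(-t,a_0)}{2nf(a_0)}+O\big(n^{-c}\sqrt{h/n}\big)=O^*\big(\sqrt{h/n}\big). \tag{A3}$$

Proof. Apply Bernstein's inequality on a grid whose mesh is a large negative power of $n$. Outside an event of negligible probability it gives, on any fixed compact set,
$$|b^j\nabla^jF^\circ|\le\ell^{3/4}\sqrt m,\qquad j=1,2. \tag{A4}$$
On $U$ it also gives
$$\#\{i:|w_i|\le1\}\le Cm,\quad |F^\circ|\le\ell\sqrt n,\quad |F^\circ(p_1)-F^\circ(p_2)|\le\ell\sqrt{n(|p_1-p_2|+\Delta)}. \tag{A5}$$
The last bound uses $E|\Psi(w(p_1))-\Psi(w(p_2))|\le C|p_1-p_2|$. By (A1) and (A5), $F(t,a_0\pm\Delta/2)$ has the sign $\pm$. Together with (A4) and the first bound in (A5), this proves (b).

For (a), unimodality gives $\Pr(|u-X^\top t|\le a)\le\Pr(|u|\le a)$. Assumption 2 gives $\Pr(|u-X^\top t|\le3a_0)<1/4$ for $|t|\ge T_0$ if $T_0$ is large. By (1) and the Vapnik–Chervonenkis inequality for slabs, we may therefore assume that $3a_0/4\le\inf a\le5a_0/4$ and that $a(t)>5a_0/2$ for $|t|\ge T_0$. This proves the two inclusions.

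For $|t|\le T_0$ the value $a(t)$ stays in a fixed compact subset of $(0,\infty)$. Let $f_b(x)=\int f(x-bw)\psi(w)dw$. For such $t$ and $a$,
$$\partial_a\bar F=nE[f_b(a+X^\top t)+f_b(a-X^\top t)]\asymp n,$$
$$-t^\top\nabla_t\bar F=nE\big[X^\top t\,\{f_b(a-X^\top t)-f_b(a+X^\top t)\}\big]\ge cn|t|^2 .$$
The inequality holds because $f(a-s)-f(a+s)\ge f(\max(a,s))-f(a+s)\ge cs$ for bounded $s>0$. By (A4), $\nabla F^\circ=O(nh\ell^{3/4})$. The rest of (a) follows from the implicit function theorem and $\nabla a=-\nabla_tF/\partial_aF$.

For (c), use the identity
$$\bar F(t,a(t))-\bar F(s,a(s))=F^\circ(s,a(s))-F^\circ(t,a(t)).$$
For $s=0$ the right side is $O^*(\sqrt{nh})=O^*(nh^2L^{-1/2})$, and (A1) gives (A2). For $s=-t$ the left side is $2nf(a_0)(1+O(\Delta))(a(t)-a(-t))$, because $\bar F$ is even. By (A5) the right side is $F(-t,a_0)-F(t,a_0)+O^*(\sqrt{n\Delta})$, and it is also $O^*(\sqrt{nh})$. This gives (A3). ∎

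We normalize the derivatives of $F$ by
$$J_p=(G,Y,\bar H)=m^{-1/2}\big(b\nabla_tF,\ \ b\,\partial_aF-m,\ \ b^2\nabla^2F\big).$$
Let $H$ be the upper left $k\times k$ block of $\bar H$. Apart from a constant, $J_p$ is the sum of $n$ independent copies of $j_p/\sqrt m$, where
$$j_p=j(w(p),Z),\qquad j(w,Z)=(\psi(w)\bar Z,\ \psi'(w)\bar Z\bar Z^\top).$$
It takes values in the Euclidean space $R^{k+1}\times\mathcal S$, where $\mathcal S$ is the linear span of the support of $\bar Z\bar Z^\top$. All integrals over $J$ refer to this space.

Put $D=1+Y/\sqrt m$. Implicit differentiation at $p=(t,a(t))$ gives
$$\mathcal G:=\sqrt m\,\nabla a=-\frac GD,\qquad \mathcal H:=b\nabla\mathcal G=-\frac{P^\top\bar HP}{D},\qquad P=\begin{pmatrix}I_k\\ \mathcal G^\top/\sqrt m\end{pmatrix}. \tag{A6}$$
We also use (A6) to regard $\mathcal G$ and $\mathcal H$ as functions of $J$.

Now let $\alpha>1/3$. Given $Z$, the density of $w(p)$ on $[-1,1]$ is $2bf(a+Z^\top t-bw)$. Expanding $f$ and using $\int\psi'=\int\psi\psi'=0$ and $EZ=0$, we obtain on $U$
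$$EJ_p=(-\sqrt{\nu_0}\,\tau,0,0)+O(n^{-c}),\qquad \operatorname{var}J_p=\Sigma+O(n^{-c}), \tag{A7}$$
where
$$\Sigma=\operatorname{diag}\big(\nu_0I_k,\ \nu_0,\ \nu_1E[\bar Z\bar Z^\top\otimes\bar Z\bar Z^\top]\big).$$
By the definition of $\mathcal S$, $\Sigma$ is nonsingular. Let $J^*_\tau=(G^*,Y^*,\bar H^*)$ be Gaussian with the leading mean and covariance in (A7). Its block $H^*$ has the law of $\sqrt{\nu_1}\,W$. By (A4) and (A7), on $\mathcal E_n$ we have $|J_p|\le\ell^2$ throughout $U$.

## Appendix B. Proofs of the theorems.

By Lemma A(a), on $\mathcal E_n$ the set $\mathcal M_n-\beta_0$ consists of the local minimizers of $a(t)$ in $B_n=\{|t|\le h\ell\}$, and it is nonempty.

**Proof of Theorem 1.**

If $\alpha<1/3$, then (A4) gives $\nabla F^\circ=o(n)$ and $\nabla^2F^\circ=o(n)$. Hence on $U$ we have $\nabla_tF=o(n)$, $\nabla^2F=O(n)$ and $\nabla_t^2F=2nf'(a_0)I_k+o(n)$. By (A6), $\nabla^2a=\kappa I_k+o(1)$ on $B_n$. Strict convexity proves (a).

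From now on $1/3<\alpha<1$. Fix a small $\gamma\in(0,1)$. We proceed in six steps, which will also be used for Theorem 2.

*(i) A local limit estimate.*

Call $p_1=(t_1,a_1)$ and $p_2=(t_2,a_2)$ in $U$ *separated* if
$$d:=|t_1-t_2|\ge n^\gamma b,\qquad |a_1-a_2|\le m^{-1/4}d .$$
For such a pair put $\rho=b/d$ and
$$V=(V_1,V_2)=\Big(\frac{F(p_1)}{\sqrt n},\ \frac{F(p_1)-F(p_2)}{\sqrt{nd}}\Big).$$
For a single observation write $w_s=w(p_s)$ and $j_s=j_{p_s}$, $s=1,2$. By Assumption 2,
$$\Pr(|\bar Z^\top(p_1-p_2)|\le2b)\le C\rho,\qquad \Pr(|w_1|\le1,\ |w_2|\le1)\le Cb\rho. \tag{B1}$$

Let $S$ be $(V,J_{p_1},J_{p_2})$ for a separated pair, or $(V_1,J_{p_1})$ or $J_{p_1}$ for any $p_1\in U$. We claim that its characteristic function satisfies
$$|\chi_S(\xi)|\le\exp\{-c\min(|\xi|^2,m)\}. \tag{B2}$$

The functions $\psi,\psi',\psi''$ are linearly independent, as their Fourier transforms show. Hence, for $w$ uniform on $[-1,1]$, the sum of three independent copies of $(\Psi,\psi,\psi')(w)$ has an absolutely continuous component. This device is from Bhattacharya and Ghosh (1978). The Riemann–Lebesgue lemma and nonsingularity of the covariance then give
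$$1-\big|E\exp\{ix^\top(\Psi,\psi,\psi')(w)\}\big|\ge c\min(1,|x|^2),\qquad x\in R^3. \tag{B3}$$

Consider a separated pair. One observation contributes the phase
$$\vartheta=\theta_1\Psi(w_1)+\theta_2(\Psi(w_1)-\Psi(w_2))+\theta_3\cdot j_1+\theta_4\cdot j_2,$$
where $\xi=(\sqrt n\,\theta_1,\sqrt{nd}\,\theta_2,\sqrt m\,\theta_3,\sqrt m\,\theta_4)$. Condition on a value of $Z$ with $|\bar Z^\top(p_1-p_2)|>2b$. The law of $w_1$ dominates $cb$ times the uniform law on $[-1,1]$. On that interval $j_2=0$ and $\Psi(w_2)$ is constant.

We can therefore apply (B3) with a vector $x=x(Z)$ that is linear in $(\theta_1+\theta_2,\theta_3)$. Both the mean and the supremum of $|x(Z)|^2$ are of the exact order $(\theta_1+\theta_2)^2+|\theta_3|^2$. So $|x(Z)|^2$ has this order with probability at least $c$, while the excluded values of $Z$ have probability $o(1)$ by (B1). The same argument with $w_2$ controls $(\theta_2,\theta_4)$. Together they give
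$$1-|Ee^{i\vartheta}|\ge cb\min(1,|\theta|^2).$$

Next, the events $\{w_1,w_2<-1\}$, $\{w_1,w_2>1\}$ and $\{w_1<-1,\ w_2>1\}$ have probabilities at least $c$, $c$ and $cd$. On them $\vartheta$ equals $0$, $\theta_1$ and $-\theta_2$ respectively. For $|\theta|\le1$ it follows that $1-|Ee^{i\vartheta}|\ge c(\theta_1^2+d\theta_2^2)$.

These two bounds prove (B2) for a separated pair. For a single point the same argument applies with $\theta_2=\theta_4=0$ and no values of $Z$ excluded.

Call a function $\Theta$ *tame* if its supremum, Lipschitz constant and support radius are bounded by a fixed power of $n$. Write $\hat\Theta(\xi)=\int e^{-i\xi\cdot s}\Theta(s)ds$. For tame $\Theta$, up to a negligible error,
$$E\Theta(S)=(2\pi)^{-\dim S}\int_{|\xi|_\infty\le\ell}\hat\Theta(\xi)\chi_S(\xi)\,d\xi. \tag{B4}$$
To see this, add to $S$ an independent $N(0,n^{-2A}I)$ vector and apply Fourier inversion. The integral outside the cube is negligible by (B2). Removing the added vector changes each side by $O(n^{C-A})$, and $A$ is arbitrary.

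In particular, $|E\Theta(S)|\le C\|\Theta\|_1$ up to a negligible error. Also, (A7) and a third order expansion of the logarithm give
$$\chi_{J_p}(\xi)=\chi_{J^*_\tau}(\xi)+O(n^{-c}),\qquad|\xi|_\infty\le\ell. \tag{B5}$$

*(ii) An integral that counts the local minima.*

Put $\varepsilon=n^{-4k-9}$ and $\eta=\varepsilon^3$. We first show that, with probability tending to one, there is no $t\in B_n$ at which $|\mathcal G|\le\eta$ and $\mathcal H$ has an eigenvalue in $[-\varepsilon,\varepsilon]$.

Take an $\eta$-net of $U$ with $O(\eta^{-k-1})$ points, and note that $(F,J_p)$ has Lipschitz constant at most $n^3$. If such a $t$ exists on $\mathcal E_n$, then at some point of the net $|V_1|\le n^4\eta$, $|G|\le n^4\eta$, $|J|\le\ell^2$, and $H$ has an eigenvalue of modulus at most $n^4\varepsilon$.

Since $I_{k+1}\in\mathcal S$, we may integrate first along lines in that direction. This shows that the set of such values of $(V_1,J)$ has volume $O^*((n^4\eta)^{k+1}n^4\varepsilon)$. Its indicator has a tame majorant with an integral of the same order. By (B4) and a union bound, the probability in question is $O^*(n^{4k+8}\varepsilon)\to0$.

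Let $\delta_\eta$ be a fixed smooth symmetric probability density, rescaled to have support in the open ball of radius $\eta$. Define
$$\Phi(J)=\delta_\eta(\mathcal G)\,\det\mathcal H\,\min\{1,(2\lambda_{\min}(\mathcal H)/\varepsilon-1)^+\},$$
$$I(g)=b^{-k}\int_{B_n}g(t/h)\,\Phi(J_{(t,a(t))})\,dt .$$

On the event just described, Lemma A(a) shows that $\mathcal G$ is a proper local diffeomorphism from $\{t\in B_n:|\mathcal G|<\eta\}$ to the open ball of radius $\eta$. It is therefore a trivial finite covering. Each sheet contains exactly one critical point of $a(\cdot)$, has constant signature of $\mathcal H$, and has diameter at most $2b\eta/\varepsilon$. Changing variables to $\mathcal G$ on each sheet gives
$$I(1)=N_n,\qquad I(g)=\sum_{\beta\in\mathcal M_n}g\Big(\frac{\beta-\beta_0}h\Big)+O^*(N_n\varepsilon^2). \tag{B6}$$
Here and below $g$ is a polynomial or a bounded Lipschitz function. It suffices to prove Theorem 1(b) for these, since weak convergence and convergence of all moments imply the general case.

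*(iii) A bound on small cubes.*

On $\mathcal E_n$, every cube $\mathcal C$ of side $b$ that meets $B_n$ satisfies
$$b^{-k}\int_{\mathcal C}\Phi(J_{(t,a(t))})\,dt\le Cn^\gamma. \tag{B7}$$
We use polynomial approximation in the manner of Yomdin (1983). Let $t_0$ be a corner of $\mathcal C$, fix $v$, and put $T(x)=\mathcal G(t_0+bx)-v$. By the area formula it is enough to bound, uniformly in $v$, the number of zeros of $T$ in the unit cube at which $\|(\nabla T)^{-1}\|\le2/\varepsilon$.

By Lemma A(b), the derivatives of $T$ of any fixed positive order are $O(\sqrt m)$. Divide the unit cube into $O(n^\gamma)$ cubes of side at most $n^{-\gamma/k}$. For a large enough fixed $r$, on the double of each small cube the Taylor polynomial $T_r$ of degree $r$ is within $\varepsilon^4$ of $T$ in the $C^1$ norm.

Let $x_0$ be one of the zeros. Within distance $3\varepsilon^2$ of $x_0$, both $\nabla T$ and $\nabla T_r$ equal $\nabla T(x_0)+o(\varepsilon)$. So $T$ has no other zero there. Moreover $x\mapsto x-\nabla T(x_0)^{-1}T_r(x)$ is a contraction of the ball of radius $\varepsilon^2$ around $x_0$ into itself.

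Distinct zeros $x_0$ thus give distinct nondegenerate zeros of $T_r$. By Bézout's theorem there are at most $r^k$ of these for each small cube, and (B7) follows.

*(iv) Removing the linear part.*

Let $\omega(J)$ be a radial Lipschitz cutoff, equal to $1$ for $|J|\le\ell^2$ and to $0$ for $|J|\ge2\ell^2$. On its support,
$$D=1+O(n^{-c}),\qquad \mathcal G=-G+O(n^{-c}),\qquad \mathcal H=-H+O(n^{-c}).$$
Let $\phi_k$ be the standard normal density on $R^k$, and put $\lambda(\tau)=C_*\phi_k(\tau)$. Integrating first over $G$ shows that $\|\omega D\Phi\|_1=O^*(1)$. It also shows that, when $z(J)$ is $1$ or a coordinate of $J$,
$$E(\omega D\Phi z)(J^*_\tau)=\nu_0^{-k/2}\phi_k(\tau)\,E\big[{\det}_+(-H^*)\,z(0,Y^*,\bar H^*)\big]+O(n^{-c}). \tag{B8}$$
For $z=1$ the leading term is $\lambda(\tau)$.

Choose a matrix $M$ such that $-\operatorname{tr}(MH^*)$ is the least squares projection of $\det_+(-H^*)/E\det_+(-H^*)$ on the linear functions of $H^*$. Because $\bar H^*$ is Gaussian, this is also the projection on the linear functions of $\bar H^*$. Define
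$$\Lambda_\tau(J)=\lambda(\tau)\big\{-\tau^\top\mathcal G/\sqrt{\nu_0}+\operatorname{tr}(M\mathcal H)\big\},$$
$$\lambda_n(p)=\frac{E[\omega D(\Phi-\Lambda_\tau)](J_p)}{E[\omega D](J_p)},\qquad \Theta_p=\omega D\,\{\Phi-\Lambda_\tau-\lambda_n(p)\}.$$

Under the law of $J^*_\tau$, and up to $O(n^{-c})$, the function $\omega D\Lambda_\tau$ has mean $-\lambda(\tau)|\tau|^2$. By (B8) it has the same covariance with $J^*_\tau$ as $\omega D\Phi$. Using (B4) and (B5) we obtain
$$\lambda_n(p)=\lambda(\tau)(1+|\tau|^2)+O(n^{-c}). \tag{B9}$$
The function $\Theta_p$ is tame, and
$$\|\Theta_p\|_1=O^*(1),\qquad E\Theta_p(J_p)=0,\qquad E[\Theta_p(J^*_\tau)(J^*_\tau-EJ^*_\tau)]=O(n^{-c}). \tag{B10}$$

We need two more properties of $\lambda_n$, the second up to a negligible error:
$$\lambda_n(-t,a)=\lambda_n(t,a),\qquad \lambda_n(t,a_1)-\lambda_n(t,a_2)=O^*(\sqrt m\,|a_1-a_2|). \tag{B11}$$
The first follows by reversing the signs of all the $Z_i$. For the second, the characteristic functions of $J_{(t,a_1)}$ and $J_{(t,a_2)}$ differ by at most
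$$2nb\,E\int\big|e^{i\xi\cdot j(w,Z)/\sqrt m}-1\big|\,\big|f(a_1+Z^\top t-bw)-f(a_2+Z^\top t-bw)\big|\,dw\le C|\xi|\sqrt m\,|a_1-a_2|.$$
Apply (B4) to the numerator and denominator of $\lambda_n$, whose test functions do not depend on $a$.

*(v) The covariance of the remainder.*

On $\mathcal E_n$ let $e(t)$ be the value of $\Phi-\Lambda_\tau-\lambda_n$ at $p=(t,a(t))$. Off $\mathcal E_n$ put $e(t)=0$. We show that for $t_1,t_2\in B_n$ with $d=|t_1-t_2|\ge n^\gamma b$,
$$E[e(t_1)e(t_2)]=O^*(n^{-c}\rho+\rho^{3/2}),\qquad\rho=b/d. \tag{B12}$$

Let $\delta_\zeta$ be a one-dimensional mollifier, with $\zeta$ a sufficiently large negative power of $n$. On $\mathcal E_n$, the measure $\delta_\zeta(F(t,a))\,\partial_aF\,da$ on $|a-a_0|\le\Delta$ is a probability measure concentrated within $\zeta$ of $a(t)$. Also $\partial_aF=mD/b$, and all the functions involved have polynomially bounded suprema and Lipschitz constants. Hence
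$$E[e(t_1)e(t_2)]=\frac{m^2}{b^2}\iint E\prod_{s=1}^2\big[\delta_\zeta(F(p_s))\Theta_{p_s}(J_{p_s})\big]\,da_1da_2+O(n^{-2}). \tag{B13}$$
The integral may be restricted to separated pairs, since $\nabla a=O^*(m^{-1/2})$ on $\mathcal E_n$.

The vector $V$ has bounded variance and summands of size $O(m^{-1/2})$. By Bernstein's inequality, the integrand in (B13) is negligible unless $|EV|\le\ell$. Since $\partial_a\bar F\asymp n$, this condition confines $(a_1,a_2)$ to a set of area $O^*(\sqrt d/n)$.

As a function of $V$, the product of the two mollifiers has integral $1/(n\sqrt d)$. The three factors $m^2/b^2\asymp n^2$, $\sqrt d/n$ and $1/(n\sqrt d)$ cancel. Thus, by (B4), it is enough to obtain the bound (B12), uniformly in $|\xi_0|_\infty\le\ell$, for
$$\iint\hat\Theta_{p_1}(\xi_1)\hat\Theta_{p_2}(\xi_2)\,\chi_S(\xi_0,\xi_1,\xi_2)\,d\xi_1d\xi_2. \tag{B14}$$
Here $\xi_0,\xi_1,\xi_2$ are dual to $V,J_{p_1},J_{p_2}$, and all their coordinates are bounded by $\ell$.

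In this range $\vartheta=O^*(m^{-1/2})$, so $\Gamma=\log\chi_S$ is well defined. Its second derivatives are $-n$ times the covariances of the single-observation summands, computed with the complex weight
$$e^{i\vartheta}/Ee^{i\vartheta}=1+O^*(m^{-1/2}).$$
The summand $v$ of $V$ is $O((nd)^{-1/2})$. By (B1),
$$\frac n{\sqrt m}\big(E|v||j_s|+E|v|\,E|j_s|\big)\le C\sqrt\rho,\qquad \frac nm\big(E|j_1||j_2|+E|j_1|\,E|j_2|\big)\le C\rho .$$

Define
$$A_1=\Gamma(\xi_0,\xi_1,0)-\Gamma(\xi_0,0,0)-\Gamma(0,\xi_1,0),$$
define $A_2$ in the same way with $\xi_2$, and put
$$A_{12}=\Gamma(\xi_0,\xi_1,\xi_2)-\Gamma(\xi_0,\xi_1,0)-\Gamma(\xi_0,0,\xi_2)+\Gamma(\xi_0,0,0).$$
Then $\chi_S=\chi_V\chi_{J_{p_1}}\chi_{J_{p_2}}e^{A_1+A_2+A_{12}}$. Integrating the mixed second derivatives of $\Gamma$ gives
$$A_s=-\xi_0^\top C_s\xi_s+O^*(\sqrt{\rho/m}),\qquad A_{12}=-\xi_1^\top C_{12}\xi_2+O^*(\rho/\sqrt m).$$
The matrices $C_s=O(\sqrt\rho)$ and $C_{12}=O(\rho)$ are ordinary covariances and do not depend on $\xi$.

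Let $\mu_s$ be the complex measure $\hat\Theta_{p_s}\chi_{J_{p_s}}d\xi_s$ on the cube. By (B10) its total variation is $O^*(1)$, and by (B4) and (B10) its total mass is negligible.

Moreover $\int\xi_s\,d\mu_s=O(n^{-c})$. Indeed, (B5) allows us to replace $\chi_{J_{p_s}}$ by the Gaussian characteristic function and then integrate over the whole space. The result is a constant multiple of $\Sigma^{-1}$ applied to the last expectation in (B10). Expanding the exponential, we find
$$\int e^{A_s}d\mu_s=O^*(n^{-c}\sqrt\rho+\rho).$$

Apart from the factor $\chi_V(\xi_0)$, the integral (B14) equals
$$\int e^{A_1}d\mu_1\int e^{A_2}d\mu_2+\iint e^{A_1+A_2}(e^{A_{12}}-1)\,d\mu_1d\mu_2 .$$
The last integrand is $-\xi_1^\top C_{12}\xi_2+O^*(\rho/\sqrt m+\rho^{3/2})$. Both terms are therefore $O^*(n^{-c}\rho+\rho^{3/2})$. Since $\rho\ge 1/n$, the error in (B13) is absorbed, and (B12) is proved.

Now put $\mathcal R(g)=\int_{|\tau|\le\ell}g(\tau)e(h\tau)\,d\tau$. The terms $\Lambda_\tau$ and $\lambda_n$ are $O^*(1)$ on $\mathcal E_n$, so (B7) holds with $|e|$ in place of $\Phi$. Pairs with $d<n^\gamma b$ thus contribute $O^*(n^{(k+2)\gamma}L^{-k})$ to $E\mathcal R(g)^2$.

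For the other pairs we use (B12) with $\rho=(L|\tau_1-\tau_2|)^{-1}$. They contribute $O^*(n^{-c}L^{-1}+L^{-3/2})$ if $k\ge2$, and $O^*(L^{-1})$ if $k=1$. As $\gamma$ can be taken arbitrarily small,
$$\mathcal R(g)=\begin{cases}o_p(L^{-1/2}),&k\ge2,\\ O_p(n^\gamma L^{-1/2})\ \text{ for every }\gamma>0,&k=1.\end{cases} \tag{B15}$$

*(vi) The expansion of the counting integral.*

Along the surface $a=a(t)$ we have $\mathcal G=\sqrt{\nu_0}\,\nabla_\tau\tilde a=O^*(1)$ and $\mathcal H=L^{-1}\nabla_\tau\mathcal G$. Integrate both terms of $g\Lambda_\tau$ by parts over $|\tau|\le\ell$. The boundary terms are negligible because of the factor $\lambda(\tau)$, and the term in $\mathcal H$ is $O^*(1/L)$. On $\mathcal E_n$ we obtain
$$L^{-k}I(g)=\int g(\tau)\lambda_n(t,a(t))\,d\tau+\int\tilde a(\tau)\operatorname{div}\{g(\tau)\lambda(\tau)\tau\}\,d\tau+\mathcal R(g)+O^*(1/L). \tag{B16}$$

By (B9), the first integral converges to $\int g\lambda\,(1+|\tau|^2)\,d\tau$. By (A2), the second converges to $-\int g\lambda\,|\tau|^2d\tau$. With (B15) this gives $L^{-k}I(g)\to_pC_*\int g\phi_k$, and Theorem 1(b) follows from (B6). ∎

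**Proof of Theorem 2.**

Apply (B16) to each coordinate of $g(\tau)=\tau$. By (B11) and (A3), the first integral is
$$\frac12\int\tau\,\{\lambda_n(t,a(t))-\lambda_n(t,a(-t))\}\,d\tau=O^*\big(\sqrt{mh/n}\big)=O^*(hL^{-1/2})=o(L^{-1/2}).$$

In the second integral the divergence equals $C_*(k+1-|\tau|^2)\,\tau\phi_k(\tau)$. This is odd, so only the odd part of $\tilde a$ contributes, and that part is given by (A3). Since $h^{-2}\sqrt{h/n}\asymp L^{-1/2}$, the second integral equals $C_*\mathcal L_n/h+o(L^{-1/2})$, where
$$\mathcal L_n=\frac1{2nh|f'(a_0)|}\sum_i\int_{R^k}\Psi\Big(\frac{a_0-R_i+hZ_i^\top\tau}{b}\Big)(|\tau|^2-k-1)\,\tau\,\phi_k(\tau)\,d\tau .$$
Extending the integral to $R^k$ has introduced only a negligible error.

Put $s=Z_i^\top\tau/|Z_i|$, and integrate out the components of $\tau$ orthogonal to $Z_i$. The weight becomes
$$\frac{Z_i}{|Z_i|}\,s(s^2-2)\phi(s)=-\frac{Z_i}{|Z_i|}K'(s).$$
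Integration by parts in $s$ now gives
$$\mathcal L_n=\frac1{2n|f'(a_0)|}\sum_i\frac{Z_i}{h|Z_i|}\int K\Big(\frac{R_i-a_0+bw}{h|Z_i|}\Big)\psi(w)\,dw .$$

We may delete $bw$ from this formula. The differences between the two sets of summands are centered, because $Z$ is symmetric and independent of $R$. Also $\int\{K(s+x)-K(s)\}^2ds\le C|x|$, so the change has second moment $O(b/(nh^2))=o(1/(nh))$. Thus $\mathcal L_n$ equals the sum in (3) up to $o_p((nh)^{-1/2})$.

The terms of that sum are i.i.d., centered and bounded by $C/(nh)$. By dominated convergence, $nh$ times its covariance matrix tends to
$$\frac{f(a_0)}{2f'(a_0)^2}\int K^2\ E\Big(\frac{ZZ^\top}{|Z|}\Big),\qquad\text{where }\int K^2=\frac3{8\sqrt\pi}.$$
Since $nh\to\infty$, the Lindeberg theorem applies.

Finally, by (B6), with probability tending to one,
$$\bar\beta-\beta_0=h\,\frac{L^{-k}I(\tau)}{L^{-k}I(1)}+O^*(h\varepsilon^2).$$
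The denominator tends in probability to $C_*$, and $hL^{-1/2}\asymp(nh)^{-1/2}$. The two cases of (B15) give the statements for $k\ge2$ and for $k=1$. Undoing the normalization $Q=I_k$ completes the proof. ∎

## Appendix C. The breakdown point of the average of the local minima.

The finite sample breakdown point is the smallest fraction of the observations whose replacement can make an estimator unbounded. For the LMS estimator with $k\ge2$ and regressors in general position it is $([n/2]-k+2)/n$ (Rousseeuw and Leroy, 1987, pp. 118–120). The proof below uses their counting argument.

**Theorem C.** *Let $k\ge2$ and $n\ge2k$, and suppose that any $k$ of the $X_i$ are linearly independent. For any fixed $b>0$, the breakdown point of $\bar\beta$ is at least $([n/2]-k+2)/n$.*

Proof. Replace at most $[n/2]-k+1$ observations, and let $y_*=\max|y_i|$ over the original sample. At least $q=[n/2]+1$ original observations remain. Applying (1) at $\beta=0$ to the corrupted sample gives $\inf a\le y_*+b$.

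Suppose that $a(\beta)\le2\inf a$. By (1), at least $q$ residuals are bounded in absolute value by $2y_*+3b$, and at least $k$ of them belong to original observations. Their regressors are linearly independent, so $\beta$ lies in a ball that depends only on the original sample and on $b$. The estimator $\bar\beta$ is a convex combination of such points and lies in the same ball. ∎
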